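# Almost Everywhere Efficiency of Least Squares in Analytic Regression on Compact Sets, under Wu's Condition Alone

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An experimenter who has fitted a non-linear law

$$y_h=f(x_h,\theta^*)+e_h,\qquad h=1,\dots,n, \tag{1}$$

will normally take standard errors from the last cycle of the Gauss-Newton iteration and use them as in linear regression. Two things are then taken on trust. The first is that the iteration has reached the absolute minimum of the sum of squares $Q$. The second is that the resulting estimate is nearly normal, with the variance given by the linear theory.

Hartley (1961) raised both matters. For the first he recommended a search over a grid, leaving open how fine it must be. For the second he appealed to Wald (1949) and Cramér (1946), whose theorems concern identically distributed observations and do not cover inputs chosen at will.

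In linear regression with bounded regressors, the condition on the inputs which is needed for consistency already gives asymptotic normality (Eicker, 1963). Its non-linear counterpart is

$$\sum_{h=1}^{\infty}\{f(x_h,\theta)-f(x_h,\theta^*)\}^2=\infty\quad\text{for every }\theta\ne\theta^*. \tag{2}$$

Wu (1981) showed that this is necessary for consistent estimation by any method, for normal errors among others. The published theorems on asymptotic normality impose further conditions on the inputs.

We shall show that, apart from a null set of parameters, none is needed when $f$ is real analytic and the inputs and parameters lie in compact sets. Let the inputs be any non-random sequence, and let the errors be independent and identically distributed with mean zero and finite variance. Then the usual confidence interval for a given analytic function of $\theta$, and the usual likelihood ratio region, are asymptotically correct at almost every $\theta^*$ satisfying (2). For normal errors least squares also attains the local minimax bound there (Theorem 2). The design need not converge, and the information may grow arbitrarily slowly and at unrelated rates in different directions.

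For the same functions we show that the mesh of the grid can be fixed independently of $n$ and of the design (Theorem 1). Hartley's iteration, with the parameters released one at a time, then reaches the absolute minimum with high probability. This requires that $\theta^*$ avoid a set of prescribed small measure and that the design distinguish $\theta^*$ well from distant parameters.

The difficulty is that $Q$ need not be nearly quadratic, or even convex, between the estimate and the true value. After formulating the problem (Section 2), we show that the minors of the Jacobian nevertheless vary slowly at most points, whatever the design (Section 3). This makes the regression surface nearly flat (Section 4). The theorems are proved in Sections 5 and 6, examples are given in Section 7, and earlier work is discussed in Section 8. The statements of the theorems and the examples can be read directly after Section 2.

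## 2. The Formulation of the Problem

We make the following assumptions.

a. The set $X\subset\mathbb R^k$ is compact, and $\Theta\subset\mathbb R^m$ is compact and convex with non-empty interior. The function $f$ is real analytic on a neighborhood of $X\times\Theta$. The function $g(\theta)$ to be estimated, for example one of the parameters, is real analytic on a neighborhood of $\Theta$ and is not constant on $\Theta$.

b. The inputs $x_h\in X$ are non-random. The vector $e=(e_1,\dots,e_n)$ has mean zero and covariance matrix at most $\sigma^2I$, where $\sigma>0$.

A *design* is a finite list $x_1,\dots,x_n$, repetitions being allowed. Put

$$F(\theta)=(f(x_h,\theta))_{h\le n},\qquad u(\theta)=F(\theta)-F(\theta^*),\qquad Q(\theta)=|y-F(\theta)|^2 .$$

Let $\hat\theta$ be any measurable minimizer of $Q$ on $\Theta$. Let $J(\theta)$ be the matrix with columns $J_i=\partial F/\partial\theta_i$, and $P(\theta)$ the orthogonal projection on their span. Where $J$ has rank $m$, put

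$$a(\theta)=J(J^TJ)^{-1}\nabla g,\qquad V(\theta)=|a(\theta)|^2=\nabla g^T(J^TJ)^{-1}\nabla g. \tag{3}$$

Thus $\nabla g\cdot v=a\cdot Jv$ for every $v$, and $\sigma^2V$ is the variance given by the linear theory.

We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for the maximum norm on parameters. The closed cube with center $\theta$ and radius $\delta$ is $U(\theta,\delta)$. Finally,

$$\Delta(\theta^*,\delta)=\inf\{|u(\theta)|:\theta\in\Theta,\ \|\theta-\theta^*\|\ge\delta\}. \tag{4}$$

A subscript $n$ is added when needed. The continuous functions $|u_n|$ increase with $n$. By compactness, (2) is therefore equivalent to $\Delta_n(\theta^*,\delta)\to\infty$ for every $\delta>0$.

## 3. Some Properties of Analytic Regression Functions

The estimates of this section are uniform over designs. They rest on the following normal form, obtained by a device of Denef and van den Dries (1988).

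**Lemma 1.** *Let $\varphi(z,b)$, with $z\in\mathbb R^k$ and $k\ge1$, be analytic near $\{z_0\}\times B$, where $B$ is compact. There are a neighborhood $A$ of $z_0$ and a covering of $B$ by finitely many sets $B'$ such that on each $A\times B'$*

$$\varphi(z,b)=c(b)\,G(z,\beta(b))\,p(z,\beta(b)). \tag{5}$$

*Here $c$ is a real function and $\beta$ maps $B'$ into a closed box $B''$. In affine coordinates depending on $B'$, the set $A$ lies in a closed box $A''$. The functions $G$ and $p$ are power series converging in a concentric box larger than $A''\times B''$. The factor $G$ has no zero on $A''\times B''$, and $p$ is a monic polynomial in $z_k$.*

*Proof.* By compactness we may work near one point, say $(0,0)$. Write $\varphi=\sum c_\alpha(b)z^\alpha$. The ring of convergent power series is Noetherian, so for some $d\ge1$ the $c_\alpha$ with $|\alpha|<d$ generate the ideal $\mathfrak a$ of all the $c_\alpha$.

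The series $\sum_{|\alpha|\ge d}c_\alpha z^\alpha$ lies in $\mathfrak a(z)^d+(z)^N$ for every $N$. By Krull's intersection theorem it lies in $\mathfrak a(z)^d$. Hence

$$\varphi=\sum_{|\alpha|<d}c_\alpha(b)\{z^\alpha+R_\alpha(z,b)\},\qquad R_\alpha\in(z)^d .$$

Put $\Phi(z,b,v)=\sum v_\alpha(z^\alpha+R_\alpha)$. For a unit vector $v$, the function $\Phi(\cdot,0,v)$ is not identically zero. After a linear change of $z$, the Weierstrass preparation theorem gives $\Phi=Gp$ near $(0,0,v)$. Finitely many such neighborhoods cover all unit vectors. Now write $(c_\alpha(b))_{|\alpha|<d}=c(b)v(b)$ with $|v(b)|=1$, and take $\beta(b)=(b,v(b))$. ∎

The next lemma will confine $F(\hat\theta)$ to a bounded part of the regression surface.

**Lemma 2.** *Let $\varphi(x,b)$ be analytic near $X\times B$, with $B$ compact, and put $\varphi_b=(\varphi(x_h,b))_{h\le n}$. There is a constant $C$, independent of the design, such that*

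$$E\sup_{b:\ \varphi_b\ne0}(e\cdot\varphi_b)^2/|\varphi_b|^2\le C\sigma^2 .$$

*Proof.* A *scaled matrix* of a function $\varphi(z,b)$ is a finite matrix $M_{hl}=w_h\varphi(z_h,b_l)c_l$, with arbitrary real $w_h,c_l$, whose entries have modulus at most 1. Call $\varphi$ *compressible* if there is a single summable sequence $\rho_j\ge0$ such that every scaled matrix has an expansion

$$M_{hl}=\sum_j\rho_j\,\xi_j(h)\,\chi_j(l),\qquad |\xi_j|,|\chi_j|\le1. \tag{6}$$

(i) Suppose that (6) holds and that every row has maximum modulus 1. Then the rows fall into at most $N$ classes, with $N$ depending only on $(\rho_j)$, such that each class has a column $l$ in which $|M_{hl}|\ge\frac12$ throughout the class. To see this, choose $j_0$ with $\sum_{j>j_0}\rho_j\le\frac18$. Classify the rows by a sufficiently fine rounding of $\xi_1(h),\dots,\xi_{j_0}(h)$. Two rows of one class then differ by at most $\frac12$ in every entry, and we take a column in which one of them has modulus 1.

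(ii) Compressibility is preserved by substitution in either variable and by multiplication by a function of one variable. It is preserved by multiplication by a factor $G$ as in Lemma 1, since $|G|$ is bounded below and its power series can be multiplied into (6). It also holds if it holds on each of finitely many product sets covering the domain. For this, split the rows and columns according to their membership in these sets, expand each block, and extend the factors by zero.

(iii) Every function analytic near a product of compact sets is compressible. We use induction on the dimension $k$ of $z$, the dimension of $b$ being arbitrary. For $k=0$ a scaled matrix has rank at most one. For $k\ge1$, Lemma 1 and (ii) reduce the claim to a polynomial $p=\sum_{i=0}^d\alpha_i(z',\beta)z_k^i$, where $z'=(z_1,\dots,z_{k-1})$.

Let $M$ be a scaled matrix of $p$, and put $\alpha_{hl}=c_l(\alpha_0,\dots,\alpha_d)(z_h',\beta_l)$. For fixed $h$, the entry $M_{hl}$ is a linear function of $\alpha_{hl}$. Let $r$ be the dimension of the span of these vectors, and choose a set $I$ of $r$ coordinates on which that span projects bijectively. We treat separately the rows with a given $I$; those with $r=0$ vanish.

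For $\mathbf l=(l_1,\dots,l_r)$, let $H_{h\mathbf l}$ be the determinant of $\alpha_{hl_1},\dots,\alpha_{hl_r}$ in the coordinates $I$, divided by its maximum modulus over $\mathbf l$. This is a scaled matrix of an analytic function of $z'$ and $(\beta_1,\dots,\beta_r)$. By induction it has an expansion (6). On each of the classes given by (i) there is an $\mathbf l$ with $|H_{h\mathbf l}|\ge\frac12$, and Cramer's rule gives

$$M_{hl}=\sum_{s=1}^r\frac{M_{hl_s}}{H_{h\mathbf l}}\,H_{h,\mathbf l(s,l)},$$

where $\mathbf l(s,l)$ is $\mathbf l$ with $l_s$ replaced by $l$. The quotients depend only on $h$ and have modulus at most 2. Substituting the expansion of $H$ proves (iii).

(iv) Take finitely many unit vectors $\varphi_b/|\varphi_b|$ as the columns of a matrix. Discard zero rows, and divide row $h$ by its maximum modulus $d_h$. By (iii) and (i), $\sum d_h^2\le4N$. By (6), the scalar product of $e$ with any of the unit vectors has modulus at most

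$$\sum_j\rho_j\Big|\sum_he_hd_h\xi_j(h)\Big| .$$

The root mean square of this expression is at most $2\sigma N^{1/2}\sum\rho_j$. Let the finite set increase to a countable dense set of the unit vectors. ∎

Let $Z$ be the larger of $\sigma$ and $\sup|e\cdot w|/|w|$. The supremum is over all $w\ne0$ which, for some $\theta,\theta'\in\Theta$, are linear combinations of $F(\theta')-F(\theta)$ and the first and second derivatives of $F$ at $\theta$. The coefficients may be normalized and included in $b$, so Lemma 2 gives

$$EZ^2\le C\sigma^2. \tag{7}$$

Since $Q(\theta)-Q(\theta^*)=|u|^2-2e\cdot u$, the quantity $Q(\theta)-Q(\theta^*)+Z^2$ lies between $(|u|-Z)^2$ and $(|u|+Z)^2$. Therefore

$$Q(\theta)\le Q(\theta')\quad\text{implies}\quad|u(\theta)|\le|u(\theta')|+2Z. \tag{8}$$

We turn to the minors of $J$. For $S\subset\{1,\dots,m\}$, let $W_S=\bigwedge_{i\in S}J_i$ be the vector of all minors of order $|S|$ formed from the columns $S$, with $W_\emptyset=1$. Write $\Omega=\{1,\dots,m\}$ and

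$$W_g=\sum_i(-1)^{i-1}\frac{\partial g}{\partial\theta_i}\,W_{\Omega\setminus i}.$$

For each of these vectors, every component is the value of one fixed analytic function of $\theta$ and a tuple of inputs. Apply Lemma 1 with $z=\theta$ and with the tuple as $b$. Every interior point of $\Theta$ is then the center of a cube $T\subset\Theta$, independent of the design, on which all these functions have the form (5). We call $T$ a *standard cube*.

A point $\theta^*\in T$ is *$\kappa$-regular* for a design if $U(\theta^*,1/\kappa)\subset T$ and each of the vectors $W=W_S,W_g$ satisfies

$$|W(\theta)|\le\kappa|W(\theta^*)|,\qquad|\partial_vW(\theta)|\le\kappa\|v\|\,|W(\theta^*)|\qquad(\theta\in T). \tag{9}$$

**Lemma 3.** *For each standard cube there are $C,\gamma>0$ such that, for every design and every $\kappa\ge1$, the points which are not $\kappa$-regular have measure at most $C\kappa^{-\gamma}$.*

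*Proof.* By (5), the components of $W$ are $c_\nu\Phi_\nu(\theta)$, where the $\Phi_\nu$ and their gradients are uniformly bounded. A monic polynomial of degree $d\ge1$ has modulus at most $s$ only on a set of length at most $2ds^{1/d}$. By Fubini's theorem, $\{|\Phi_\nu|\le s\}$ has measure at most $Cs^\gamma$, uniformly in $\nu$.

Put $M^2=\sum c_\nu^2$; we may suppose $M>0$. Then $W$ and its first derivatives are bounded by $CM$. If $|W(\theta)|^2<\frac12s^2M^2$, the indices with $|\Phi_\nu(\theta)|\le s$ carry at least half of $\sum c_\nu^2$. By Markov's inequality this happens on a set of measure at most $2Cs^\gamma$. Take $s$ proportional to $1/\kappa$, and discard also the points within $1/\kappa$ of the boundary of $T$. ∎

## 4. The Regression Surface near a Regular Point

Fix a design and a $\kappa$-regular point $\theta^*$, and put $U=U(\theta^*,1/(8\kappa))$. In this section $C$ and $c$ depend only on $m$. For $\theta,\theta'\in U$, (9) gives

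$$|\partial_vW(\theta)|\le2\kappa\|v\||W(\theta')|,\qquad|W(\theta)-W(\theta')|\le2\kappa\|\theta-\theta'\||W(\theta')|\le\tfrac12|W(\theta')|. \tag{10}$$

Suppose $W_S\ne0$, and let $P_S$ be the projection on the span of the columns $S$. The distance of a vector $w$ from this span is $|w\wedge W_S|/|W_S|$. Hence (10) gives, in operator norm,

$$|P_S(\theta)-P_S(\theta')|\le4\kappa\|\theta-\theta'\|. \tag{11}$$

If $J$ has rank $m$, then $a\cdot w=(w\wedge W_g)\cdot W_\Omega/|W_\Omega|^2$, as one checks for $w=J_i$ and for $w$ orthogonal to the columns. Also $|a|=|W_g|/|W_\Omega|$. Thus on $U$

$$|a(\theta)|\le C|a(\theta^*)|,\qquad|\partial_va(\theta)|\le C\kappa\|v\||a(\theta^*)|. \tag{12}$$

Let $S$ have $r$ elements, and let $\theta^0\in U$. Number the indices in $S$ as $1,\dots,r$ so that, among the columns not yet numbered, $J_i(\theta^0)$ is farthest from the span of $J_1(\theta^0),\dots,J_{i-1}(\theta^0)$. Call this the *pivotal order* at $\theta^0$, and call the distances $\lambda_1\ge\dots\ge\lambda_r$.

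**Lemma 4.** *If $\lambda_r>0$, there are orthonormal vectors $q_1,\dots,q_r$ and analytic vector fields $\zeta_1,\dots,\zeta_r$ on $U$ with the following properties. The field $\zeta_i$ has $i$-th component 1 and no components outside $\{1,\dots,i\}$, and*

$$\|\zeta_i\|\le C,\qquad|J\zeta_i|\le3\lambda_i,\qquad q_i\cdot J\zeta_i\ge\lambda_i/3,\qquad q_j\cdot J\zeta_i=0\ \ (j<i), \tag{13}$$

$$\|\partial_v\zeta_i\|\le C\kappa\|v\|,\qquad|\partial_v(J\zeta_i)|\le C\kappa\lambda_i\|v\|. \tag{14}$$

*If instead $i$ is the first index with $\lambda_i=0$, there is a field $\zeta_i$ of the same form with $\|\zeta_i\|\le C$ and $J\zeta_i=0$.*

*Proof.* Obtain the $q_i$ by orthonormalizing the $J_i(\theta^0)$ in order. Put $\omega_i=q_1\wedge\dots\wedge q_i$ and $\mu_i=\omega_i\cdot(J_1\wedge\dots\wedge J_i)$, with $\mu_0=1$. By (10), $\mu_i/(\lambda_1\cdots\lambda_i)$ lies between $\frac12$ and $\frac32$ on $U$.

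For $0\le i<j\le r$ there is therefore a unique field $\xi^i_j$, equal to the $j$-th coordinate vector plus a combination of the first $i$, such that $J\xi^i_j$ is orthogonal to $q_1,\dots,q_i$. For every vector $w$,

$$\mu_i\,(w\cdot J\xi^i_j)=(\omega_i\wedge w)\cdot(J_1\wedge\dots\wedge J_i\wedge J_j).$$

Indeed $J_j$ may be replaced by $J\xi_j^i$ on the right, after which the determinant is block triangular.

At $\theta^0$ the last exterior product has length at most $\lambda_1\cdots\lambda_{i+1}$, by the choice of order. Hence (10) gives

$$|J\xi^i_j|\le3\lambda_{i+1},\qquad|\partial_v(J\xi^i_j)|\le C\kappa\lambda_{i+1}\|v\|,\qquad q_{i+1}\cdot J\xi^i_{i+1}=\frac{\mu_{i+1}}{\mu_i}\ge\frac{\lambda_{i+1}}3 .$$

Moreover

$$\xi^{i+1}_j=\xi^i_j-\frac{q_{i+1}\cdot J\xi^i_j}{q_{i+1}\cdot J\xi^i_{i+1}}\,\xi^i_{i+1}.$$

The quotient has modulus at most 9 and derivatives at most $C\kappa$. By induction all the fields are bounded by $C$, and their derivatives by $C\kappa$. Take $\zeta_i=\xi^{i-1}_i$. In the degenerate case the construction proceeds as far as $\zeta_i$, and $|J\zeta_i|\le3\lambda_i=0$. ∎

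Write $s_S(\theta)$ for the minimum of $|J(\theta)v|$ over vectors supported in $S$ with $\|v\|=1$.

**Lemma 5.** *There is $c>0$ such that the following holds when $\lambda_r>0$. Let $\theta,\theta'\in U(\theta^*,c/\kappa)$ differ only in the coordinates $S$. Then $\theta'$ is reached from $\theta$, within $U$, by following $\zeta_r,\dots,\zeta_1$ in turn for signed times $t_r,\dots,t_1$, where*

$$\sum_{j=i}^r|t_j|\le C\max_{i\le j\le r}|\theta_j-\theta_j'|\quad(1\le i\le r),\qquad\sum_{j=1}^r\lambda_j|t_j|\le C|F(\theta')-F(\theta)|. \tag{15}$$

*Furthermore*

$$\|\theta'-\theta\|\le C|F(\theta')-F(\theta)|/\lambda_r, \tag{16}$$

$$|F(\theta')-F(\theta)|\le2\,|P_S(\theta)\{F(\theta')-F(\theta)\}|, \tag{17}$$

*and $\lambda_r/C\le s_S\le3\lambda_r$ on $U$.*

*Proof.* Follow $\zeta_r$ until the $r$-th coordinate is $\theta'_r$, then $\zeta_{r-1}$ until the next is $\theta'_{r-1}$, and so on. No leg disturbs the coordinates already adjusted. We have

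$$|t_i|\le|\theta_i-\theta_i'|+C\sum_{j>i}|t_j|.$$

This proves the first part of (15), and it keeps the path in $U$ when $c$ is small.

By (13), $q_i\cdot F$ is constant on the legs $j>i$. It changes by at least $\lambda_i|t_i|/3$ on leg $i$, and by at most $3\lambda_j|t_j|$ on leg $j<i$. Thus

$$\lambda_i|t_i|\le3|F(\theta')-F(\theta)|+9\sum_{j<i}\lambda_j|t_j| .$$

This gives the second part of (15), and hence (16). The same computation for $v=\sum t_i\zeta_i(\theta)$ gives $s_S\ge\lambda_r/C$. Taking $v=\zeta_r$ gives $s_S\le3\lambda_r$.

The image of the path under $F$ has length at most $C|F(\theta')-F(\theta)|$. By (11), the component of its velocity orthogonal to the range of $P_S(\theta)$ is at most $Cc$ times its speed. Integration gives (17) when $c$ is small. ∎

Now take $S=\Omega$ and $\delta=c/\kappa$. Follow $\zeta_m$ from $\theta^*$ for time $\delta$, or, if the rank is deficient, follow the field with $J\zeta_i=0$. The end point is at distance at least $\delta$ from $\theta^*$. In either case

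$$\Delta(\theta^*,\delta)\le3\delta\lambda_m. \tag{18}$$

## 5. The Absolute Minimum and the Mesh of the Starting Grid

One cycle of Hartley's iteration, for a given set of free parameters, finds the correction $D$ to those parameters which minimizes $|y-F(\theta)-J(\theta)D|$. It then moves to a point of the segment from $\theta$ to $\theta+D$ at which $Q$ is least.

We use the iteration in stages. Given a starting vector $\theta^0$, arrange the parameters in the pivotal order at $\theta^0$, choosing at each step the column of $J(\theta^0)$ farthest from the span of those already chosen. In stage $r$, the parameters $\theta_1,\dots,\theta_r$ are free and the others keep their starting values. A stage $r<m$ ends at the first point where $|JD|\le\tau$, for a fixed tolerance $0<\tau\le\sigma$. Stage $m$ is continued indefinitely.

**Theorem 1.** *Assume a and b. For every $\eta>0$ there are $\delta>\delta_0>0$ and $C$, depending only on $f,X,\Theta,\eta$, with the following property. For every design there is a subset of $\Theta$ of measure at most $\eta$ such that, if $\theta^*$ lies outside it and $\Delta(\theta^*,\delta)>0$, then with probability at least $1-C\sigma^2/\Delta(\theta^*,\delta)^2$:*

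*(i) $Q$ has exactly one stationary point in $U(\theta^*,\delta)$, and this point is its unique absolute minimizer $\hat\theta$ on $\Theta$;*

*(ii) the staged iteration converges to $\hat\theta$ from every starting vector in $U(\theta^*,\delta_0)$.*

A grid of mesh $\delta_0$ thus contains a successful starting vector, however ill-conditioned the design may be.

*Proof.* The function $g$ plays no part, and we may take $g=\theta_1$. Choose finitely many standard cubes covering $\Theta$ except for measure $\eta/2$. By Lemma 3, choose $\kappa$ so that their irregular points have total measure at most $\eta/2$ for every design.

Let $\theta^*$ be $\kappa$-regular, and put $\delta=c/\kappa$ and $\delta_0=\varepsilon\delta$. Here $\varepsilon$ is small and, like the constants below, depends only on $m$. By (7), the event $Z\le\varepsilon\Delta(\theta^*,\delta)$ has the required probability. On this event (18) gives

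$$0<Z\le3\lambda_m\delta_0, \tag{19}$$

for the pivotal order at any point of $U$. In particular $J$ has rank $m$ on $U$.

(i) By (8), every absolute minimizer has $|u|\le2Z<\Delta(\theta^*,\delta)$. It is therefore interior to $U(\theta^*,\delta)$, and so stationary.

Let $\theta,\theta'$ be stationary points in this cube. Since $P(\theta)\{e-u(\theta)\}=0$, (17) gives $|u(\theta)|\le2Z$. Put $w=F(\theta')-F(\theta)$. The two stationarity equations give

$$P(\theta')w=\{P(\theta')-P(\theta)\}\{e-u(\theta)\}.$$

Differentiation of $P=J(J^TJ)^{-1}J^T$ shows that $\partial_vP$ annihilates every vector orthogonal to the first and second derivatives of $F$. The projection of $e$ on the span of those derivatives has length at most $Z$. Hence (11) gives $|(\partial_vP)e|\le4\kappa\|v\|Z$. Integrating along the segment from $\theta$ to $\theta'$, and using (17), (16) and (19), we obtain

$$|w|\le24\kappa Z\|\theta-\theta'\|\le C\kappa Z|w|/\lambda_m\le C\varepsilon|w|.$$

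For small $\varepsilon$ this forces $w=0$, and then $\theta=\theta'$ by (16).

(ii) Use the pivotal order at $\theta^0$. We show by induction that stage $r$ begins at a point $\theta^{r-1}\in U(\theta^*,\delta)$ with

$$|u(\theta^{r-1})|\le C\lambda_r\delta_0. \tag{20}$$

For $r=1$ this follows from (13) and (15).

Put $S=\{1,\dots,r\}$. Let $\mathcal K$ be the compact set of points of $U(\theta^*,\delta)$ which agree with $\theta^0$ outside $S$ and satisfy $Q\le Q(\theta^{r-1})$. For $\theta\in\mathcal K$, (8), (19) and (20) give $|u(\theta)|\le C\lambda_r\delta_0$.

Consider the path of Lemma 5 from $\theta^*$ to $\theta$, with all $m$ coordinates free. The first part of (15) bounds the $|t_j|$ with $j>r$ by $C\delta_0$. The second part does the same for $j\le r$. Thus $\|\theta-\theta^*\|\le C\delta_0$. The correction at $\theta$ satisfies

$$\|D\|\le C|JD|/\lambda_r\le C\{Z+|u(\theta)|\}/\lambda_r\le C\delta_0 .$$

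For small $\varepsilon$ the whole segment searched therefore lies in $U(\theta^*,\delta)$, and the next iterate lies in $\mathcal K$.

Hartley's descent argument now applies. The initial slope of $Q$ on the segment is $-2|JD|^2$, and its second derivative is bounded. Since $Q\ge0$, the vectors $JD$ tend to zero if the stage is continued. Each stage $r<m$ thus ends, at a point $\theta^r\in\mathcal K$.

Let $\theta'$ be the point reached after the legs $m,\dots,r+1$ of the path from $\theta^*$ to $\theta^0$. It lies in $U(\theta^*,\delta)$, agrees with $\theta^r$ outside $S$, and satisfies $|u(\theta')|\le C\lambda_{r+1}\delta_0$. By (17),

$$|F(\theta^r)-F(\theta')|\le2\,|P_S(\theta^r)\{F(\theta^r)-y+e-u(\theta')\}|\le2\{\tau+Z+|u(\theta')|\}.$$

With $\tau\le Z$ and (19), this proves (20) for $r+1$.

In stage $m$ every point of accumulation is stationary, and so equals $\hat\theta$ by (i). ∎

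## 6. The Efficiency of the Least Squares Estimators

In this section $P_n$ and $a_n$ are evaluated at $\theta^*$.

**Theorem 2.** *Assume a and b, and fix any infinite sequence of inputs. There is a set of Lebesgue measure zero, depending on $f$, $g$ and the inputs, such that the following holds at every other $\theta^*\in\Theta$ satisfying (2).*

*(i) For large $n$ the matrix $J_n(\theta^*)$ has rank $m$, and $V_n(\theta^*)\to0$. In probability,*

$$|u_n(\hat\theta_n)-P_ne|\to0,\qquad Q_n(\theta^*)-Q_n(\hat\theta_n)-|P_ne|^2\to0,$$

$$\frac{g(\hat\theta_n)-g(\theta^*)-a_n\cdot e}{|a_n|}\to0,\qquad\frac{V_n(\hat\theta_n)}{V_n(\theta^*)}\to1 .$$

*(ii) Suppose the errors are independent and identically distributed with variance $\sigma^2$, and put $\hat\sigma^2=Q_n(\hat\theta_n)/(n-m)$. Then in distribution*

$$\frac{g(\hat\theta_n)-g(\theta^*)}{\hat\sigma\,V_n(\hat\theta_n)^{1/2}}\to N(0,1),\qquad\frac{Q_n(\theta^*)-Q_n(\hat\theta_n)}{\hat\sigma^2}\to\chi^2_m .$$

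*(iii) Suppose the errors are also normal. Then for every sequence of estimators $\tilde g_n$ and every $z>0$,*

$$\lim_{R\to\infty}\ \limsup_{n\to\infty}\ \inf_{\theta:\,|u_n(\theta)|\le R}\ \Pr\nolimits_\theta\{|\tilde g_n-g(\theta)|\le z\sigma|a_n|\}\le\Pr\{|N(0,1)|\le z\},$$

*with equality for $\tilde g_n=g(\hat\theta_n)$.*

The irregular points of Lemma 3 move with $n$, so we cannot assume that $\theta^*$ is regular for all large $n$. Instead we secure regularity on sparse sequences of sample sizes, one for each set of parameters. A given design is then enclosed between a smaller one, which supplies lower bounds, and a larger one, which supplies the fields of Lemma 4.

*Proof.* Countably many standard cubes cover the interior of $\Theta$, so we fix one, $T$. We may suppose that (2) holds on a subset of $T$ of positive measure. "Design $n$" will mean the first $n$ inputs.

*Step 1. The choice of $\theta^*$.* For non-empty $S$, let $\ell_S(n)$ be the lower median of $s_S$ over $T$, for design $n$. It is non-decreasing in $n$. Its increments are bounded, because the rows of $J$ are bounded. Also $\ell_{S'}\ge\ell_S$ when $S'\subset S$.

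When $W_S\neq0$, the number $s_S$ equals $|W_S|/\max_{i\in S}|W_{S\setminus i}|$ up to factors depending on $m$, as is seen from the singular values. By (9), its values at two $\kappa$-regular points differ by a factor of at most $C\kappa^2$. For $\kappa$ above a fixed bound, the regular points fill more than half of $T$, and so occur on both sides of the median. Hence at every $\kappa$-regular point

$$\ell_S(n)/(C\kappa^2)\le s_S\le C\kappa^2\ell_S(n). \tag{21}$$

Along any infinite sequence of designs, almost every point is $\kappa$-regular infinitely often, for some $\kappa$ depending on the point. Indeed, by Lemma 3 and Fatou's lemma, the points which are $\kappa$-regular only finitely often have measure at most $C\kappa^{-\gamma}$. Apply this at one point satisfying (2). From (18), Lemma 5 and (21) we find that $\ell_\Omega(n)\to\infty$. So every $\ell_S(n)\to\infty$.

Let $n(S,j)$ be the first $n$ with $\ell_S(n)\ge2^j$. For large $j$ we have $\ell_S(n(S,j))<2^{j+1}$. Put $\kappa_j=j^{2/\gamma}$. By Lemma 3, the Borel-Cantelli lemma and the preceding paragraph, almost every $\theta^*\in T$ has the following properties:

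- it is $\kappa_j$-regular for design $n(S,j)$, for all $S$ and all large $j$;
- for some fixed $\kappa$, it is $\kappa$-regular for infinitely many of the designs $n(\Omega,j)$;
- $\nabla g(\theta^*)\ne0$.

Fix such a point satisfying (2). In the bounds $j^C$ below, $j$ is large, and the exponent may change from line to line but does not depend on $j$ or $n$.

*Step 2. Lower bounds.* Define $j_S$ by $2^{j_S}\le\ell_S(n)<2^{j_S+1}$. The *$S$-slice* is the set of points agreeing with $\theta^*$ outside $S$. Let $j_0$ be a large fixed number, and let $j_0\le j\le j_S$. Design $n(S,j)$ is part of design $n$. So (16) and (21) give, on the $S$-slice,

$$\|\theta-\theta^*\|\le j^C2^{-j}|u_n(\theta)|\qquad\text{if }\|\theta-\theta^*\|\le c/\kappa_j. \tag{22}$$

Suppose that for one such $j$ a point of the slice satisfies

$$\|\theta-\theta^*\|\le c/\kappa_j,\qquad|u_n(\theta)|\le2^{j/2}. \tag{23}$$

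Then (22) gives $\|\theta-\theta^*\|\le j^C2^{-j/2}\le c/\kappa_{j+1}$, so that (23) holds for $j+1$. Continuing up to $j_S$, we conclude that (23) implies

$$\|\theta-\theta^*\|\le j_S^C\,2^{-j_S}|u_n(\theta)|. \tag{24}$$

Write $J^*=J_n(\theta^*)$. Letting $\theta\to\theta^*$ in (22) gives

$$\|v\|\le j_S^C\,2^{-j_S}|J^*v|\qquad\text{for }v\text{ supported in }S. \tag{25}$$

In particular the least singular value of $J^*$ tends to infinity.

*Step 3. The fields.* Put $S_m=\Omega$. Given a set $S_r$ of $r$ indices, write $j_r=j_{S_r}$. Apply Lemma 4 to $S_r$ and to the design $n^+=n(S_r,j_r+1)>n$, with the pivotal order at $\theta^*$. Let $\eta_r$ be the last of its fields, and obtain $S_{r-1}$ by deleting the last index.

Rename the parameters so that $S_r=\{1,\dots,r\}$. Then $j_1\ge\dots\ge j_m\to\infty$. The field $\eta_r$ has $r$-th component 1 and no later components. On a cube about $\theta^*$ of radius at least $j_r^{-C}$, and for $\|v\|\le1$,

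$$\begin{gathered}\|\eta_r\|\le C,\qquad\|\partial_v\eta_r\|\le j_r^C,\qquad|J_n\eta_r|+|\partial_v(J_n\eta_r)|\le j_r^C2^{j_r},\\ |\partial_v(\nabla g\cdot\eta_r)|\le j_r^C2^{j_r}|a_n|.\end{gathered} \tag{26}$$

The first line follows from (13), (14), Lemma 5 and (21), since $J_n$ consists of rows of $J_{n^+}$. For the second, write $\nabla g\cdot\eta_r=a_{n^+}(\theta)\cdot J_{n^+}\eta_r$. Then use (12) and the inequality $V_{n^+}(\theta^*)\le V_n(\theta^*)$.

The map $t\mapsto v(t)=\sum t_r\eta_r(\theta^*)$ is a linear bijection of $\mathbb R^m$. We claim that

$$|t_r|\le j_r^C2^{-j_r}|J^*v(t)|. \tag{27}$$

The partial sum $v^r=\sum_{i\le r}t_i\eta_i(\theta^*)$ is supported in $S_r$ and has $r$-th component $t_r$. By (25), $|t_r|\le j_r^C2^{-j_r}|J^*v^r|$. By (26) it follows that $|J^*v^{r-1}|\le j_r^C|J^*v^r|$. Descending from $r=m$, and using $j_{r-1}\ge j_r$, we obtain (27).

*Step 4. Coordinates in which the model is nearly linear.* Let $\mathcal B$ be the box $|t_r|\le2^{-j_r/2}$. For $t\in\mathcal B$, let $\vartheta(t)$ be reached from $\theta^*$ by following $\eta_1,\dots,\eta_m$, in this order, for times $t_1,\dots,t_m$.

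During leg $r$ the moving point is within $C2^{-j_r/2}$ of $\theta^*$, and so lies in the domain of $\eta_r$. Its derivatives with respect to the earlier times are bounded by $C$. This follows from Gronwall's inequality, since $j_r^C2^{-j_r/2}\to0$.

Now $u_n(\vartheta(t))$ is the sum over $r$ of the integrals of $J_n\eta_r$ along the legs. Differentiate with respect to $t_i$. The earlier legs contribute nothing. Leg $i$ contributes the value of $J_n\eta_i$ at its end, which by (26) is within $j_i^C2^{j_i/2}$ of $J^*\eta_i(\theta^*)$. Each later leg $r$ contributes at most $j_r^C2^{j_r/2}\le j_i^C2^{j_i/2}$. The same estimates hold for $g(\vartheta(t))$, with an additional factor $|a_n|$.

Combining these bounds with (27), we obtain, for $t\in\mathcal B$ and every direction $t'$,

$$\begin{aligned}|\partial_{t'}u_n(\vartheta(t))-J^*v(t')|&\le\varepsilon_n|J^*v(t')|,\\ |\partial_{t'}g(\vartheta(t))-a_n\cdot J^*v(t')|&\le\varepsilon_n|a_n||J^*v(t')|,\end{aligned} \tag{28}$$

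where $\varepsilon_n=\sum_ij_i^C2^{-j_i/2}\to0$. Integration from $0$ to $t$ gives, with $w=J^*v(t)$,

$$|u_n(\vartheta(t))-w|\le\varepsilon_n|w|,\qquad|g(\vartheta(t))-g(\theta^*)-a_n\cdot w|\le\varepsilon_n|a_n||w|. \tag{29}$$

By (28), both the derivative of $\vartheta$ and $J_n(\vartheta(t))$ have rank $m$. Since $V^{1/2}=\sup_v|\nabla g\cdot v|/|Jv|$, it also follows that

$$V_n(\vartheta(t))/V_n(\theta^*)\to1\quad\text{uniformly on }\mathcal B. \tag{30}$$

*Step 5. The range of these coordinates.* Fix $R$. By (27), for large $n$ every vector of length at most $R$ in the range of $J^*$ equals $J^*v(t)$ for some $t\in\mathcal B$. We show also that, for large $n$, every $\theta\in\Theta$ with $|u_n(\theta)|\le R$ equals $\vartheta(t)$ for some $t\in\mathcal B$.

Use the second property of $\theta^*$, together with (2), to choose a fixed $j\ge j_0$ as follows. The point $\theta^*$ is $\kappa$-regular for the design $n'=n(\Omega,j)$, and

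$$\Delta_{n'}(\theta^*,c/\kappa)>R,\qquad2^{j/2}\ge R,\qquad C\kappa^2R\,2^{-j}\le c/\kappa_j .$$

For $n\ge n'$ the first inequality puts $\theta$ in $U(\theta^*,c/\kappa)$. Then (16) and (21), applied to design $n'$, show that (23) holds. By (24), the point $\theta^{(m)}=\theta$ satisfies

$$|u_n(\theta^{(r)})|\le j_r^C,\qquad\|\theta^{(r)}-\theta^*\|\le j_r^C2^{-j_r} \tag{31}$$

with $r=m$, for large $n$.

Suppose that $\theta^{(r)}$ lies in the $S_r$-slice and satisfies (31). Put $t_r=\theta^{(r)}_r-\theta^*_r$, and follow $\eta_r$ for time $-t_r$. The end point $\theta^{(r-1)}$ lies in the $S_{r-1}$-slice. By (26) it obeys the bounds on the right of (31), with a larger $C$.

If $r>1$, this point therefore satisfies (23) for $S=S_{r-1}$ and $j=j_r\le j_{r-1}$. Then (24) gives (31) with $r-1$ in place of $r$. The descent ends at $\theta^{(0)}=\theta^*$. Hence $\theta=\vartheta(t)$, with $|t_r|\le j_r^C2^{-j_r}\le2^{-j_r/2}$.

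*Step 6. The statistical conclusions.* For $u=u_n(\theta)$ we have the identity

$$Q_n(\theta)-Q_n(\theta^*)=|u-P_ne|^2-|P_ne|^2-2e\cdot(I-P_n)u. \tag{32}$$

By the definition of $Z$, the last term has modulus at most $2Z|(I-P_n)u|$.

Work on the event $Z\le R/2$. By (7), its probability is near 1 for large $R$, uniformly in $n$. By (8) and Step 5, $\hat\theta_n$ lies in $\vartheta(\mathcal B)$. Since $|P_ne|\le Z$, there is also a point $\tilde\theta=\vartheta(t)$ with $J^*v(t)=P_ne$.

By (29), the last term of (32) tends to zero at both points, and the first term tends to zero at $\tilde\theta$. Since $Q_n(\hat\theta_n)\le Q_n(\tilde\theta)$, the first term tends to zero at $\hat\theta_n$ also. Part (i) now follows from (32), (29) and (30).

The rows of $J^*$ are bounded and its least singular value tends to infinity. Hence the largest diagonal element of $P_n$ tends to zero. Lindeberg's theorem then applies to the coordinates of $P_ne$ in an orthonormal basis of the range of $J^*$ beginning with $a_n/|a_n|$. Moreover $Q_n(\hat\theta_n)-|e|^2$ is bounded in probability, so that $\hat\sigma^2\to\sigma^2$. This proves (ii).

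For (iii), fix $z'>z$ and an integer $N$. By Step 5 and (29) there are points $\theta^{[0]},\dots,\theta^{[N]}$ with

$$u_n(\theta^{[i]})=2iz'\sigma a_n/|a_n|+o(1),\qquad g(\theta^{[i]})-g(\theta^*)=\{2iz'+o(1)\}\sigma|a_n| .$$

For large $n$ the $N+1$ events $|\tilde g_n-g(\theta^{[i]})|\le z\sigma|a_n|$ are disjoint. The sum of their probabilities under the respective parameters is at most the integral of the maximum of the $N+1$ densities of $y$. This integral tends to $1+N\Pr\{|N(0,1)|\le z'\}$. Divide by $N+1$, and let $N\to\infty$ and $z'\downarrow z$, to obtain the inequality.

Finally, let the true parameter be any $\theta$ with $|u_n(\theta)|\le R$. The argument for (i) applies with $e+u_n(\theta)$ in place of $e$ and $Z+R$ in place of $Z$. Together with (29) it gives $g(\hat\theta_n)-g(\theta)=a_n\cdot e+o_p(|a_n|)$, uniformly in $\theta$. This proves the equality. ∎

## 7. Illustrations and Limits of the Results

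**The exponential law.** Consider Hartley's example $f=L+Be^{Kx}$, with $x$ in a bounded interval and $(L,B,K)$ in a closed bounded box. Suppose $B^*K^*\ne0$. The difference between the true curve and any other is a non-zero sum of at most three exponentials. By Rolle's theorem it has at most two real zeros, counted with multiplicity. Hence (2) holds whenever

$$\sum_h(x_h-\alpha)^2(x_h-\beta)^2=\infty\quad\text{for all real }\alpha,\beta. \tag{33}$$

For every such sequence, Theorem 2 justifies the usual standard errors of $\hat L,\hat B,\hat K$ at almost every parameter. An example is $x_h=h^{-1/4}$. Here the limiting design is a single point, and the eigenvalues of $J^TJ$ have the orders $n$, $n^{1/2}$ and $\log n$.

**The form of the conclusions.** Let $f=(1-x)\theta_1+x(\theta_2-\theta_1^2)$, with standard normal errors. Take $n_1$ observations at $x=0$ and $n_2$ at $x=1$, where $n_1\to\infty$ and $n_2/n_1^2\to\infty$. Condition (2) holds everywhere. At interior points, with probability tending to 1,

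$$\hat\theta_1-\theta_1^*=\frac{\xi_1}{\sqrt{n_1}},\qquad\hat\theta_2-\theta_2^*-2\theta_1^*(\hat\theta_1-\theta_1^*)=\frac{\xi_1^2}{n_1}+\frac{\xi_2}{\sqrt{n_2}},$$

where $\xi_1,\xi_2$ are independent standard normal variates. On the line $\theta_1^*=0$ the estimator $\hat\theta_2$ is not asymptotically normal. The null set in Theorem 2 therefore cannot be omitted.

At every interior point, moreover, $|J(\theta^*)(\hat\theta-\theta^*)|\to\infty$ in probability. So the customary statement that $(J^TJ)^{1/2}(\hat\theta-\theta^*)$ is asymptotically normal is false under (2) alone. This is why Theorem 2 is stated for scalar functions, fitted values and the likelihood ratio.

The value of $Q$ midway between $\hat\theta$ and $\theta^*$ also exceeds its values at the ends by an amount tending to infinity. Uniqueness in a fixed neighborhood cannot, therefore, be deduced from convexity.

**The need for analyticity.** Let $\psi(x)=e^{-1/x}$ for $x>0$ and $\psi(x)=0$ otherwise. On $[-1,1]\times[0,1]$ put

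$$f(x,\theta)=\theta\,\psi(-x)+\psi(x)\sin(\theta/x),$$

the last term being zero for $x\le0$. This function is infinitely differentiable. Take normal errors and $g(\theta)=\theta$. Let block $b$ of the inputs consist of one observation at $-1$ followed by $r_b$ observations at $z_b>0$. The observations at $-1$ ensure (2).

The last $r_b$ observations cannot distinguish the points $\theta+2\pi iz_b$, $0\le i<b$. Choose $z_b\le b^{-2}$ so small that the earlier observations have laws within $1/b$ of each other, in total variation, at these points. The $b$ events $|\hat\theta-\theta-2\pi iz_b|<\pi z_b$ are disjoint, so their probabilities under the respective parameters sum to at most 2. At the ends of the blocks, therefore,

$$\int_0^1\Pr\nolimits_\theta\{|\hat\theta-\theta|<\pi z_b\}\,d\theta\to0 .$$

If $r_b\psi(z_b)^2\to\infty$, then $V^{1/2}/z_b\to0$ in measure. The conclusions of Theorem 2 can thus hold only on a null set.

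## 8. Some Comparisons with Earlier Work

Jennrich (1969) proved asymptotic normality when averages over the inputs converge and the limiting information matrix is non-singular. Wu (1981) introduced (2). His normality theorem requires $J^TJ$, divided by a scalar sequence, to have a non-singular limit. Lai (1994) and Pollard and Radchenko (2006) admit different rates in different directions, under conditions which control the remainder of a linear expansion in $\theta$. Such an expansion fails at every point in the second example of Section 7.

These theorems apply at a specified $\theta^*$ and to many functions which are not analytic, so Theorem 2 does not contain them. Its contribution is to remove every condition on a fixed bounded design except the necessary one. Pázman and Pronzato (2006) exhibited irregular limits under asymptotically singular designs. Under a and (2), Theorem 2 confines the failure of studentized normality for a given $g$ to a null set. The notion of efficiency in part (iii) is that of Hájek (1972). A different approach, by finite sample confidence regions for separable models, is taken by Szentpéteri, Kovács and Csáji (2026).

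On the computational side, Hartley and Booker (1965) start the iteration from a consistent estimate. Demidenko (2000) gives criteria for recognizing an absolute minimum. Regions of attraction for particular models have been found by Traonmilin and Aujol (2018) and by Kalra, Ferreira Da Costa and Lee (2026), with sizes depending on properties of the measurements. The radius in Theorem 1 is the same for all designs. In exchange there is an exceptional set, the constants are not explicit, and no bound on the number of cycles is asserted.

Several ideas in the proofs have other sources. The distinction between curvature of the surface and curvature of its parametrization is due to Beale (1960) and Bates and Watts (1980). Lemma 3 is a vector form of the Bernstein and Remez inequalities for analytic families; see Roytwarf and Yomdin (1997). In Lemma 2, the choice of a nearly maximal determinant is the device behind Auerbach bases and the spanners of Awerbuch and Kleinberg (2008), and $\sum d_h^2$ is the total sensitivity of Langberg and Schulman (2010). The pivotal order is that of Businger and Golub (1965). Coordinates built from vector fields of very different strengths are familiar from Nagel, Stein and Wainger (1985).

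The proofs do not cover unbounded inputs, unbounded parameter sets, or inputs chosen in the light of earlier responses.
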